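# A sharp finiteness principle for weakly coupled eikonal systems on convex planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which Dirichlet data are attained by solutions of the two weakly coupled eikonal equations of path planning with random breakdowns. The domain is bounded, convex and planar, the coefficients are Lipschitz, the speeds and switching rates are positive, and the costs are nonnegative. Call the data $k$-compatible if their values at any $k$ points are attained by some solution. For a single equation, 2-compatible data are solvable. For the system, we prove that $k$-compatible data lie within $Ck^{-6/5}$ of solvable data, provided the Aubry set avoids the boundary and a covering or smoothness condition holds there. Under an explicit condition on the coefficients and on one analytic boundary arc, we construct $k$-compatible data at distance at least $ck^{-6/5}$ from all solvable data. In that case no criterion involving boundedly many points at a time characterizes existence. Both bounds hold for the coefficients of the road scenario of Chiri, Czuprynski and Zikatanov, and for every constant-coefficient system on a disc whose costs are not both zero.

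## I. Introduction

A vehicle that may break down has to plan for a random change of its dynamics. In the model of Gee and Vladimirsky [2], this leads to two eikonal equations with a degenerate coupling. Chiri, Czuprynski and Zikatanov [1] proved a comparison principle for this system, with data on the boundary and on the Aubry set. They showed by example that solutions need not exist, and asked which data guarantee existence.

For a single equation the answer is classical. A solution exists exactly when $|g(x)-g(y)|$ is at most the optimal travel cost between $x$ and $y$, for all pairs of data points [3], [4]. For systems on the torus, a sufficient two-point condition is given in [5, Prop. 3.6]. Traces of subsolutions on the Aubry set extend to solutions by [6, Thm. 5.7], and subsolutions are characterized in [7] by inequalities along random curves. In [8] the Dirichlet condition is relaxed to the viscosity sense. Recently, [9] determined the data for which the branchwise solutions of a discretized system on a star graph agree at the junction. To our knowledge, it was not known whether existence for the planar system can be tested on boundedly many points at a time.

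We show that in general it cannot, and we determine how close such tests can come. Let $E_k$ be the largest distance from solvability of data that pass every necessary condition involving $k$ points. For the Lipschitz systems on convex planar domains described in Section II, and under conditions (A) and (B) below, we prove
$$c\,k^{-6/5}\le E_k\le C\,k^{-6/5}\qquad(k\ge2).$$
Condition (A) concerns the Aubry set and gives the upper bound. Condition (B) involves an inequality at one boundary point and gives the lower bound.

The exponent has a simple heuristic explanation. Suppose the vehicle travels at distance $\delta$ from the boundary and exits when it breaks down. Restricting it to $k$ exits costs about $k^{-2}/\delta$. A detour to the boundary, after which a new set of $k$ points can be used, costs about $\delta^{3/2}$. The two costs balance at $\delta=k^{-4/5}$.

Finiteness principles come from Whitney's extension problem [10], [11], and Fefferman and Klartag [12] showed that their isometric version fails there. We do not use these results.

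Section II sets up the problem. Sections III and IV prove the upper and the lower bound. Section V gives examples, and Section VI lists what remains open.

## II. The model

Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. In mode $i\in\{1,2\}$ the vehicle has speed $f_i$ and running cost $F_i$, and it switches to mode $j=3-i$ at rate $\phi_i$. The value functions solve
$$f_i|\nabla u_i|+\phi_i(u_i-u_j)=F_i\quad\text{in }\Omega,\qquad i=1,2.\tag{1}$$
In the notation of [1], $F_1=K_1+\lambda R$ and $F_2=K_2+\phi_2R$. **Throughout, the coefficients are Lipschitz on $\bar\Omega$, with $f_i,\phi_i>0$ and $F_i\ge0$ there.** Setting $N_i=F_i/f_i$ and $b_i=\phi_i/f_i$, we write (1) as
$$|\nabla u_i|=n_i[u],\qquad n_i[u]:=N_i+b_i(u_j-u_i).$$
As in [1], the Aubry set is $\mathcal A=\{F_1=F_2=0\}$, and data are prescribed on $\Gamma=\partial\Omega\cup\mathcal A$. Solutions and subsolutions are continuous on $\bar\Omega$ and are understood in the viscosity sense in $\Omega$. Operations and inequalities on pairs are componentwise, and $\|g\|=\max_i\max_\Gamma|g_i|$.

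**Definition 1.** A datum $g\in C(\Gamma;\mathbb R^2)$ is *admissible* if it is the trace of a solution. It is *$k$-compatible* if for every $S\subset\Gamma$ with at most $k$ points, some solution equals $g$ on $S$. We set
$$E_k=\sup_{g\ k\text{-compatible}}\ \inf_{g'\text{ admissible}}\|g-g'\|.$$

A $k$-compatible datum satisfies every necessary condition for admissibility that involves its values at no more than $k$ points. Hence, if $E_k>0$, no family of such conditions is sufficient.

## III. Viscosity solutions and a finiteness principle

We use the standard fact that $u$ is a subsolution if and only if it is Lipschitz and $|\nabla u_i|\le n_i[u]$ almost everywhere (cf. [6, Props. 1.6 and 2.2]). The class of subsolutions contains $0$. It is closed under convex combinations, maxima, uniform limits and addition of a common constant. Since $\sum_i n_i[u]/b_i=\sum_iN_i/b_i$, every subsolution satisfies
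$$0\le n_i[u]\le C(N_1+N_2).\tag{2}$$
Thus $|u_1-u_2|\le C$, and the functions $u_i$ and $n_i[u]$ have Lipschitz constants independent of $u$.

Given $g\in C(\Gamma;\mathbb R^2)$, there is therefore a largest subsolution $U$ with $U\le g$ on $\Gamma$. Curves lie in $\bar\Omega$, are parametrized by arclength unless stated otherwise, and $|\xi|$ denotes the length of $\xi$. The *excess* in mode $i$ of a curve from $x$ to $x'$ is
$$\operatorname{ex}(\xi)=\int_\xi n_i[U]\,ds+U_i(x')-U_i(x).$$
It is nonnegative and additive. A curve of zero excess is *calibrated*.

Our assumption on the Aubry set is the following.

**(A)** $\mathcal A\subset\Omega$, and either $\mathcal A$ can be covered by $O(r^{-5/3})$ discs of radius $r$ as $r\to0$, or $F_1,F_2$ are of class $C^{1,2/5}$ near $\mathcal A$.

This holds, for instance, if $\mathcal A$ is empty or a finite subset of $\Omega$.

**Theorem 1 (Finiteness principle).** *Under (A), $E_k\le Ck^{-6/5}$ for all $k\ge2$, where $C$ depends only on $\Omega$ and the coefficients.*

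The proof needs three lemmas. The first is a version of Perron's method.

**Lemma 1.** *Let $\mathcal Z_i=\{n_i[U]=0\}\cup\{z\in\partial\Omega:U_i(z)=g_i(z)\}$. For every $x\in\bar\Omega$, every mode $i$ and every $r>0$, there is a calibrated curve $\gamma:[0,T]\to\bar\Omega$ from $x$, with $0\le T\le r$, such that $T=r$ or $\gamma(T)\in\mathcal Z_i$. Moreover, $U$ is a solution. In particular, the trace of every subsolution is admissible.*

*Proof.* Write $n=n_i[U]$. The set $\mathcal Z_i$ is closed, and it contains $\mathcal A$ by (2). Let $x\notin\mathcal Z_i$, and let $B$ be the closed disc about $x$ of radius $\frac13\min\{\operatorname{dist}(x,\mathcal Z_i),\operatorname{diam}\Omega\}$. For $z\in B\cap\bar\Omega$, let $h(z)$ be the minimum of $\int_\xi n\,ds+U_i(y)$ over curves $\xi$ in $B\cap\bar\Omega$ from $z$ to a point $y\in\partial B$. It is attained because $n$ is bounded away from zero there. We have $|\nabla h|\le n$ and $h\ge U_i$, with $h=U_i$ on $\partial B\cap\bar\Omega$.

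Suppose $h(x)>U_i(x)$. For $s<1$ close to $1$, the maximum $M$ of $sh-U_i$ is not attained on $\partial B$. Replace $U_i$ in $B$ by $\max\{U_i,sh-M+t\}$, with $t>0$ small. This changes nothing near $\partial B$, and it raises $U_i$ by at most $t$, with equality somewhere. The result stays below $g$ on $\Gamma$. It is a subsolution, since $sn\le n-b_it$ in $B$ and $n_j$ can only increase. This contradicts the maximality of $U$.

Hence a calibrated curve joins $x$ to $\partial B$. Repeat the construction from its endpoint. Either the total length reaches $r$, or the radii tend to zero and the curve converges to a point of $\mathcal Z_i$.

Finally, let $\varphi\in C^1$ and let $U_i-\varphi$ have a local minimum at $x\in\Omega$. If $n(x)>0$, then $\varphi(x)-\varphi(\gamma(t))\ge\int_0^tn(\gamma)\,ds$ for small $t>0$, so $|\nabla\varphi(x)|\ge n(x)$. If $n(x)=0$ this inequality is trivial. ∎

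The second lemma reduces the number of exits. Its proof adapts Dudley's argument for approximating convex bodies by polytopes [13].

**Lemma 2.** *Let $E\subset\bar B(q,r/2)$ be compact and nonempty, let $\varphi\in C(E)$, let $\nu\ge0$, and let $p\ge1$ be an integer. There is a set $E'\subset E$ of at most $p$ points such that, for every $y\in\partial B(q,r)$,*
$$\min_{z\in E'}\big(\varphi(z)+\nu|y-z|\big)\le\min_{z\in E}\big(\varphi(z)+\nu|y-z|\big)+C\nu r/p^2,$$
*where $C$ is an absolute constant.*

*Proof.* The case $\nu=0$ is trivial, so by scaling let $\nu=r=1$. Parametrize the circle by $y(t)$, $t\in[0,2\pi]$, and set $h_z(t)=\varphi(z)+|y(t)-z|$. Then $|h_z'|\le1$ and $|h_z''|\le3$. For each $t$ choose a minimizer $z(t)$, and put $s(t)=h'_{z(t)}(t)$.

For two parameters $t,t'$, the function $\Delta=h_{z(t')}-h_{z(t)}$ satisfies $\Delta(t)\ge0\ge\Delta(t')$. If $t<t'$, then $\Delta'\le0$ somewhere between them, so $s(t')-s(t)\le3(t'-t)$. Hence the bounded function $J(t)=4t-s(t)$ satisfies $|J(t')-J(t)|\ge|t'-t|$.

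Divide $[-1,8\pi+1]$ into $p$ equal intervals. For each interval that meets the range of $J$, choose one $t'$ with $J(t')$ in it, and put $z(t')$ in $E'$. Every $t$ then has a chosen $t'$ with $|t-t'|+|s(t)-s(t')|\le C/p$. So $|\Delta'|\le C/p$ between $t$ and $t'$, and $\Delta(t)\le C/p^2$. ∎

The third lemma bounds the cost of a detour. It uses the symmetric variation familiar from proofs of semiconcavity [14].

**Lemma 3.** *Let $\gamma$ be calibrated on $[t-L,t+L]$, with $0<L\le1$, and let $q\in\bar\Omega$ satisfy $|q-\gamma(t)|\le C_1L^2$. Then some curve from $\gamma(t-L)$ to $q$ has length at most $L+C_1L^2$ and excess at most $CL^3$, where $C$ depends only on $C_1$ and the system.*

*Proof.* Let $e=q-\gamma(t)$, $\chi(s)=1-|s-t|/L$ and $\gamma_\pm=\Pi(\gamma\pm\chi e)$, where $\Pi$ is the projection onto $\bar\Omega$. Since $\Pi$ is 1-Lipschitz,
$$|\gamma_\pm-\gamma|\le CL^2,\qquad|\dot\gamma_+|+|\dot\gamma_-|\le2\sqrt{1+|e|^2/L^2}\le2+CL^2.$$
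The three curves have the same endpoints, and $n_i[U]$ is Lipschitz. Therefore $\operatorname{ex}(\gamma_+)+\operatorname{ex}(\gamma_-)\le CL^3$. As excess is nonnegative, the first half of $\gamma_+$ is the required curve. ∎

*Proof of Theorem 1.* We show that $E_k\le C\varepsilon$ whenever $\varepsilon$ is small and $k\ge C\varepsilon^{-5/6}$. This suffices, since $E_k\le E_2\le C$ by (2). A large constant $A$ is fixed in Step 5, and $\varepsilon$ is small in terms of $A$. The constants $c,C>0$ in Steps 1–5 do not depend on $A$, $\varepsilon$ or $g$. Write $d=\operatorname{dist}(\cdot,\partial\Omega)$.

**Step 1: strict subsolutions.** Since $\mathcal A\subset\Omega$, there are $t_0>0$ and $0<r_0<\max_\Omega d$ such that $\max\{N_1,N_2\}\ge2t_0$ in the *collar* $\{d<3r_0\}$. Put $\psi_i=\eta(N_i-t_0)_+$.

Almost everywhere on $\{N_i\le t_0\}$ we have $n_i[\psi]-|\nabla\psi_i|=N_i+b_i\psi_j$. Elsewhere this difference is at least $t_0-C\eta$. So for a small fixed $\eta>0$, $\psi$ is a subsolution, and $|\nabla\psi_i|\le n_i[\psi]-c_1$ in the collar for some $c_1>0$.

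Let $g$ be $k$-compatible. After subtracting a constant, $\|g\|\le C$. Replace $g$ by $(1-\theta)g+\theta\psi$ with $\theta=A\varepsilon/c_1$, which moves it by at most $CA\varepsilon$. Now, for every $S\subset\Gamma$ with at most $k$ points, there is a subsolution $v$ such that
$$v=g\ \text{ on }S,\qquad|\nabla v_i|\le n_i[v]-A\varepsilon\ \text{ in the collar}.\tag{3}$$
Let $U$ be the largest subsolution below this new $g$. By Lemma 1, it is enough to prove $g-U\le C\varepsilon$ on $\Gamma$.

**Step 2: the test set.** Let $(x_0,i_0)$ maximize $g_i(x)-U_i(x)$ over $\partial\Omega\times\{1,2\}$. Define
$$\rho(x)=\sqrt\varepsilon+|x-x_0|,\qquad L=(\varepsilon\rho)^{1/3},\qquad\Lambda=\{x\in\bar\Omega:d(x)\le L(x)^2\}.$$
The function $L$ is $\frac13$-Lipschitz, $\sqrt\varepsilon\le L\le\rho$, and $L^3\le C\varepsilon$.

Put $r_q=L(q)^2/4$. There is a finite set $Q\subset\partial\Omega$ such that the discs $B(q,r_q/2)$, $q\in Q$, cover $\partial\Omega$ and
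$$\sum_{q\in Q}L(q)\le C\varepsilon^{-1/3}.\tag{4}$$
Indeed, for $t=2^l\sqrt\varepsilon$, $l\ge0$, the set $\partial\Omega\cap\{t\le\rho\le2t\}$ lies on a closed convex curve of length at most $4\pi t$. It is covered by $Ct(\varepsilon t)^{-2/3}$ such discs centred on it. These contribute at most $C\varepsilon^{-1/3}t^{2/3}$ to (4), and we sum over $t\le C$. Note that every $x\in\Lambda$ lies within $CL(x)^2$ of a point of $Q$.

Let $\gamma_0$ be a curve given by Lemma 1 for $(x_0,i_0)$ and $r=r_0$. The test set $S$ consists of the following points.

- The point $x_0$, the set $Q$, and the endpoint of $\gamma_0$ if it lies on $\partial\Omega$.
- For each $q\in Q$ and each $i$, the set $E'$ of Lemma 2 for $r=r_q$, $E=\partial\Omega\cap\bar B(q,r_q/2)$, $\varphi=U_i$, $\nu=n_i[U](q)$ and $p=\lceil L(q)/\sqrt\varepsilon\rceil$. The error in Lemma 2 is then at most $C\varepsilon$.
- The centres, chosen in $\mathcal A$, of at most $C\varepsilon^{-5/6}$ discs of radius $r$ that cover $\mathcal A$ and on which $r(N_1+N_2)\le C\varepsilon$. In the first alternative of (A), take $r=\varepsilon^{1/2}$. In the second, $F_i\le C\operatorname{dist}(\cdot,\mathcal A)^{7/5}$, and we take $r=\varepsilon^{5/12}$.

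By (4), $S$ has at most $C\varepsilon^{-5/6}\le k$ points. Fix $v$ as in (3). By (2), every subsolution oscillates by at most $C\varepsilon$ on each disc of the last item. So does $g$, which agrees with a subsolution on each pair of points. Hence
$$|v-g|\le C_0\varepsilon\quad\text{on }\mathcal A.\tag{5}$$
Set
$$M=\max\{C_0\varepsilon,\ (g_{i_0}-U_{i_0})(x_0)\},\qquad w=v-U-M,\qquad m=\max_i\max_{\{d\ge L^2\}}(w_i)_+.$$
Then $w\le0$ on $S\cap\partial\Omega$. Since $w$ is Lipschitz and $Q\subset S$, we get $w\le m+CL^2\mathbf 1_\Lambda$ on $\bar\Omega$.

**Step 3: an inequality along curves.** Let $\xi$ be a curve in the collar from $x$ to $x'$, with $|\xi|\le2r_0$. By (3), the derivatives along $\xi$ satisfy
$$-w_i'+b_i(w_i-m)\le\big(n_i[U]+U_i'\big)+b_i(w_j-m)-A\varepsilon.$$
The first term on the right is nonnegative and has integral $\operatorname{ex}(\xi)$. Put
$$\mathcal E(\xi)=\operatorname{ex}(\xi)+\int_\xi L^2\mathbf 1_\Lambda\,ds,\qquad\mu=\exp\Big(-\int_\xi b_i\,ds\Big)\ge c.$$
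An integrating factor gives
$$w_i(x)-m\le\mu\,\big(w_i(x')-m\big)+C\mathcal E(\xi)-cA\varepsilon|\xi|.\tag{6}$$

**Step 4: rerouting a calibrated curve.** Suppose either that $L(x)^2\le d(x)\le r_0$, or that $(x,i)=(x_0,i_0)$ and $U_{i_0}(x_0)<g_{i_0}(x_0)$. We claim that one of the following holds.

**(I)** $w_i(x)\le m+(C-cA)\varepsilon$.

**(II)** Some curve $\xi$ in the collar, with $0<|\xi|\le2r_0$, joins $x$ to $S\cap\partial\Omega$ and satisfies $\mathcal E(\xi)\le C\varepsilon$. If $x=x_0$, it satisfies $\mathcal E(\xi)\le C\varepsilon|\xi|$.

Take $\gamma:[0,T]\to\bar\Omega$ from Lemma 1 with $r=r_0$, and $\gamma=\gamma_0$ if $x=x_0$. All curves below have length less than $2r_0$, so they stay in the collar. Write $L_t=L(\gamma(t))$, so that $L_t^3\le\varepsilon(\rho(x)+t)$.

Call $t$ *inner* if $2L_t\le t\le T-L_t$. Since $t-2L_t$ and $t+L_t$ are increasing, the inner times form a closed interval, possibly empty. Times with $t<2L_t$ satisfy $t<6L_0$ and contribute at most $CL_0^3$ to $\int_\gamma L^2$. Times with $t>T-L_t$ satisfy $T-t<\frac32L_T$ and contribute at most $CL_T^3$.

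**Case 1.** $\gamma(t)\in\Lambda$ for some inner $t$. Take the first such $t$. Follow $\gamma$ up to time $t-L_t$, and then use Lemma 3 to reach a point of $Q$ within $CL_t^2$ of $\gamma(t)$. The resulting curve has $|\xi|\ge t/2\ge\sqrt\varepsilon$ and
$$\mathcal E(\xi)\le C(L_0^3+L_t^3)\le C\varepsilon(\rho(x)+t).$$
Since $\rho(x_0)=\sqrt\varepsilon$, this gives (II).

In the remaining cases $\gamma$ avoids $\Lambda$ at inner times, so $\mathcal E(\gamma)\le C\varepsilon(\rho(x)+T)\le C\varepsilon$. If $x=x_0$, we also have $\mathcal E(\gamma)\le C\varepsilon T$. This is immediate for $T\ge\sqrt\varepsilon$, and for $T<\sqrt\varepsilon$ it holds because $L^2\le C\varepsilon$ along $\gamma$. Let $z=\gamma(T)$.

**Case 2.** $T=r_0$. The time $r_0/2$ is inner, so $w_i(\gamma(r_0/2))\le m$. Applying (6) to the first half of $\gamma$ gives (I).

**Case 3.** $n_i[U](z)=0$. By (3), $n_i[v](z)\ge A\varepsilon$, so $w_i(z)\le w_j(z)-cA\varepsilon$. If $z\notin\Lambda$ or $z=x_0$, then $w_j(z)\le m$, and (6) gives (I).

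Otherwise, append to $\gamma$ a segment of length $l\le CL_T^2$ from $z$ to $Q$. On this segment $n_i[U]\le Cl$, so its excess is at most $2\int n_i[U]\,ds\le Cl^2$. It therefore adds at most $CL_T^2l\le C\varepsilon$ to $\mathcal E$. If $x=x_0$, then $T>0$, and the addition is at most $C\varepsilon T$ when $T\ge\sqrt\varepsilon$ and at most $C\varepsilon l$ when $T<\sqrt\varepsilon$. This gives (II).

**Case 4.** $z\in\partial\Omega$ and $U_i(z)=g_i(z)$. If $x=x_0$, then $T>0$ and $z\in S$, so $\xi=\gamma$ gives (II).

Otherwise choose $q\in Q$ with $z\in B(q,r_q/2)$. We have $|x-q|>r_q$, since $|x-q|\le r_q$ would imply $d(x)\le L(q)^2/4<L(x)^2$. Let $y$ be the last point of $\gamma$ on $\partial B(q,r_q)$, and let $\nu=n_i[U](q)$. Calibration and Lemma 2 give a point $z'\in S\cap\partial\Omega\cap\bar B(q,r_q/2)$ with
$$U_i(y)\ge U_i(z)+\nu|y-z|-Cr_q^2\ge U_i(z')+\nu|y-z'|-C\varepsilon.$$
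As $r_q^2\le C\varepsilon$, the segment $[y,z']$ has $\mathcal E\le C\varepsilon$. Following $\gamma$ to $y$ and then this segment gives (II). The claim is proved.

When (II) holds, (6) yields
$$w_i(x)\le(1-\mu)m+C\mathcal E(\xi)-cA\varepsilon|\xi|.\tag{7}$$

**Step 5: conclusion.** Let $m_0=\max_i\max_{\{d=r_0\}}(w_i)_+$. Replacing $U$ by $\max\{U,v-M-m_0\}$ on $\{d\ge r_0\}$ produces a subsolution, which is below $g$ on $\Gamma$ by (5). By maximality, $w\le m_0$ on $\{d\ge r_0\}$.

Hence, if $m>0$, then $m=w_i(x)$ for some $i$ and some $x$ with $L(x)^2\le d(x)\le r_0$. For large $A$, alternative (I) is impossible at this point, and (7) gives $\mu m\le C\varepsilon$. So in all cases $m\le C\varepsilon$.

Suppose now that $M>C_0\varepsilon$. Then $w_{i_0}(x_0)=0$, and Step 4 applies to $(x_0,i_0)$. Alternative (I) gives $0\le(C-cA)\varepsilon$. Alternative (II), together with (7) and $1-\mu\le C|\xi|$, gives $0\le(C-cA)\varepsilon|\xi|$. Both are false for large $A$.

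Therefore $M=C_0\varepsilon$, and $g-U\le C_0\varepsilon$ on $\partial\Omega$. On $\mathcal A$, (5) gives $g-U\le m+M+C_0\varepsilon\le C\varepsilon$. ∎

## IV. A matching lower bound

For $\alpha\in\mathbb R$, put $\hat N_1=N_1-\alpha b_1$ and $\hat N_2=N_2+\alpha b_2$. We assume the following.

**(B)** There is $\alpha$ with $\hat N_1,\hat N_2\ge0$ on $\bar\Omega$, and a point $p\in\partial\Omega$ near which $\partial\Omega$ is a real-analytic arc and the coefficients are $C^2$, such that
$$\hat N_1>0\quad\text{and}\quad0<\kappa\hat N_1-\partial_\nu\hat N_1<b_1\hat N_2\quad\text{at }p.$$
Here $\kappa\ge0$ is the curvature and $\nu$ is the inner normal.

Informally, travel in mode 1 becomes cheaper away from the boundary, but the saving is smaller than the expected cost of returning to the boundary after a breakdown.

**Theorem 2 (Lower bound).** *Under (B), there is $c>0$ such that for every $k\ge2$ some $k$-compatible datum $g$ satisfies $\|g-v\|\ge ck^{-6/5}$ for all subsolutions $v$. In particular, $E_k\ge ck^{-6/5}$.*

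*Proof.* It suffices to treat large $k$. Replacing $u_1$ by $u_1-\alpha$ turns $N_i$ into $\hat N_i$, so we may assume $\alpha=0$.

Flatten the boundary near $p$ by the holomorphic extension $\Phi$ of its positively oriented arclength parametrization. This multiplies $N_i$ and $b_i$ by $|\Phi'|$. On the real axis, $|\Phi'|=1$ and $\partial_y|\Phi'|=-\kappa$. We may therefore work in coordinates $z=(x,y)$ in which $p=0$, the domain is locally $\{y>0\}$, $N_1(0),N_2(0)>0$, and
$$\sigma_0:=-\frac{\partial_yN_1}{b_1N_2}(0)\in(0,1).$$

We construct the datum from a two-scale expansion with periodic correctors, as in homogenization [15].

**Step 1: a periodic profile.** Fix $0<\sigma_-<\sigma_0<\sigma_+<\sigma'<1$. For $a\in(0,\frac12)$ and $Z=(X,Y)$ with $Y\ge0$, let $D(Z)$ be the distance from $Z$ to the set of *poles* $\mathbb Z\times\{-a\}$. Then $Y\le D\le Y+1$. The *cells* are the intervals $[l-\frac12,l+\frac12)$, $l\in\mathbb Z$, and a bar denotes the mean in $X$ over a cell. The function
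$$\bar D(Y)=\int_{-1/2}^{1/2}\sqrt{X^2+(Y+a)^2}\,dX$$
is smooth, with $\bar D''>0$ and $\bar D'(\infty)=1$. Fix $a$ so small that $\bar D'(0)<\sigma_-$. For $\sigma\in[\sigma_-,\sigma_+]$, the function $\bar D(Y)-\sigma Y$ then has a unique minimum point $Y_*(\sigma)>0$, with value $\mu(\sigma)\le1$. Both depend smoothly on $\sigma$. Set
$$Y_0=\tfrac12Y_*(\sigma_-),\qquad Y_1=\frac2{\sigma'-\sigma_+},\qquad Y_2=\frac{Y_1+2}{1-\sigma'},$$
$$\zeta=\min\{D,\ Y_1+2+\sigma'Y\},\qquad P(\sigma,Y)=\bar\zeta(Y)-\sigma Y-\mu(\sigma).$$
We have $Y_*\le1/(1-\sigma_+)<Y_1$. Also $\zeta=D$ for $Y\le Y_1$, and $\zeta\ge\sigma'Y$ everywhere. Hence, uniformly in $\sigma$,
$$P\ge0,\quad P(\sigma,Y_*(\sigma))=0,\quad P\ge c\ \text{ for }Y\le Y_0,\quad P\ge cY\ \text{ for }Y\ge Y_1.\tag{8}$$

**Step 2: the gain from finitely many exits.** For a finite set $\Sigma\subset\{Y=0\}$, define
$$\zeta_\Sigma(Z)=\min\Big\{\min_{Z'\in\Sigma}\big(D(Z')+|Z-Z'|\big),\ Y_1+2+\sigma'Y\Big\},\qquad\eta=\zeta_\Sigma-\zeta,$$
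with $\min\emptyset=+\infty$. The function $\zeta_\Sigma$ is 1-Lipschitz, $0\le\eta\le C$, and $\eta=0$ on $\Sigma$. For $Y\ge Y_2$, both $\zeta$ and $\zeta_\Sigma$ equal $Y_1+2+\sigma'Y$. We claim that on a cell containing $m$ points of $\Sigma$,
$$\bar\eta(Y)\ge c\,(1+m)^{-2}\qquad\text{for }0\le Y\le Y_1.\tag{9}$$

Take the cell with $l=0$, and let $|X|\le\frac14$ and $Z'=(s,0)$. If $s$ is outside the cell, $D(Z')+|Z-Z'|$ is at least the distance from $Z$ to a pole other than $(0,-a)$, and hence at least $D(Z)+c$. Inside the cell, the function $s\mapsto\sqrt{s^2+a^2}+|Z-Z'|$ is uniformly convex. It has its minimum $D(Z)$ at $s_*=aX/(a+Y)$. Thus $\eta(Z)\ge c\min\{1,t^2\}$, where $t$ is the distance from $s_*$ to the points of $\Sigma$ in the cell. For a small fixed $c'>0$, we have $t\ge c'/(1+m)$ on at least half of $\{|X|\le\frac14\}$. This proves (9).

Define the correctors
$$\omega=\int_{-1/2}^X(\zeta-\bar\zeta)\,dX',\qquad\omega_\Sigma=\int_{-1/2}^X(\eta-\bar\eta)\,dX'.$$
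They vanish at the ends of every cell. They are therefore bounded and Lipschitz, uniformly in $\Sigma$.

**Step 3: the datum.** We choose, in this order, small radii $r_2\gg r_1>0$, a large $A$, and a small $\theta>0$ with $A\theta\le1$. Define $\delta$ by
$$k=\theta^2\delta^{-5/4},$$
and put $Z=z/\delta$. Since $k$ is large, $\delta$ is small in terms of all these parameters. In Steps 3 and 4, constants do not depend on $r_1,r_2,A,\theta,\delta$ or the test set. We work in the half-disc $\mathcal D=\{|z|\le r_2,\ y\ge0\}$, which does not meet $\mathcal A$.

Let $c_0=\frac12\min_iN_i(0)$ and $\tau_i=c_0(r_i-|z|)_+$, and write $[h]_i=\max\{-\tau_i,\min\{h,\tau_i\}\}$. Define functions of $x$ alone by
$$b=b_1(x,0),\qquad G'=N_1(x,0)-bG,\quad G(0)=0,$$
$$n=\big(N_2+b_2[G]_1\big)(x,0),\qquad\sigma=-\frac{\partial_y(N_1-b_1G)(x,0)}{bn},$$
$$H'=b\,\big(n\mu(\sigma)-H\big)+A\sqrt\delta,\quad H(0)=0.$$
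These functions are uniformly Lipschitz, and $\sigma(0)=\sigma_0$. For small $r_2$ we have $\sigma\in[\sigma_-,\sigma_+]$ and $G',n\ge c$. Set
$$h_1=G+\delta H+\delta^2bn\,\omega(Z),\qquad h_2=(1-\delta^{2/3})\,\delta n\,\zeta(Z).$$
Let $u_i=[h_i]_i$, extended by zero outside $\mathcal D$. The datum will be the trace of a multiple of $u$.

Write $\mathcal R$ for any term that is $O\big((y+\delta^{2/3})(y+\delta)\big)$. Since $N_1-b_1G=G'-bn\sigma y+O(y^2)$, we have
$$n_1[h]=G'+\delta b\,\big(n\zeta-n\sigma Y-H\big)+\mathcal R,$$
$$\partial_xh_1=G'+\delta b\,\big(n\mu(\sigma)-H+n(\zeta-\bar\zeta)\big)+A\delta^{3/2}+O(\delta^2).$$
Subtracting gives, for almost every $x$ and all $y$,
$$n_1[h]-\partial_xh_1=\delta bn\,P(\sigma,Y)-A\delta^{3/2}+\mathcal R.\tag{10}$$
Moreover, $h_1$ is $C\delta$-Lipschitz in $y$.

**Step 4: $k$-compatibility.** Let $S\subset\Gamma$ have at most $k$ points, and put $\Sigma=(S\cap\mathcal D)/\delta$. Call a cell *crowded* if it contains more than $\theta\delta^{-1/4}$ points of $\Sigma$. Let $\beta(x)$ be the measure of the set of $x'<x$ for which $x'/\delta$ lies in a crowded cell. Then $0\le\beta\le k\delta^{5/4}/\theta=\theta$. With $\chi=\min\{1,Y/Y_0\}$, define
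$$h_1^S=h_1+\chi\,\big(\delta^2bn\,\omega_\Sigma-A\delta^{3/2}\beta\big),\qquad h_2^S=(1-\delta^{2/3})\,\delta n\,\zeta_\Sigma.$$
Let $u_i^S=[h_i^S]_i$, extended by zero. Since $\chi=0$ on the boundary and $\eta=0$ on $\Sigma$, we have $u^S=u$ on $S$.

*The first equation.* Passing from $h$ to $h^S$ adds
$$\delta bn\big((1-\chi)\eta+\chi\bar\eta\big)+A\delta^{3/2}\chi\,(\beta'+b_1\beta)+\mathcal R$$
to (10). Also $\partial_xh_1^S\ge c$ and $|\partial_yh_1^S|\le C\delta+CA\theta\sqrt\delta\,\mathbf 1_{\{Y<Y_0\}}$. Dropping nonnegative terms, we obtain almost everywhere in $\mathcal D$
$$n_1[h^S]-|\nabla h_1^S|\ge\delta bn\,(P+\chi\bar\eta)-A\delta^{3/2}(1-\chi\beta')-CA^2\theta^2\delta\,\mathbf 1_{\{Y<Y_0\}}+\mathcal R.\tag{11}$$

**Case 1.** $Y<Y_0$. The first term is at least $c\delta$ by (8). It dominates the others when $A\theta$ and $\delta$ are small.

**Case 2.** $Y>Y_1$. The first term is at least $cy$, and $y>Y_1\delta$. It dominates the others when $r_2$ and $\delta$ are small.

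**Case 3.** $Y_0\le Y\le Y_1$. Here $\chi=1$ and $\mathcal R=O(\delta^{5/3})$. On a crowded cell $\beta'=1$, so the second term vanishes. On any other cell, (9) gives $\delta bn\bar\eta\ge c\theta^{-2}\delta^{3/2}\ge A\delta^{3/2}$ when $\theta$ is small.

In all cases, (11) yields
$$|\nabla h_1^S|\le n_1[h^S]+C\delta^{5/3}.\tag{12}$$

*The second equation.* We have $u_1^S(x,y)=[G]_1(x,0)+O(y+\delta)$ and $u_2^S=O(y+\delta)$. Hence
$$n_2[u^S]\ge n-C(y+\delta),\qquad|\nabla h_2^S|\le(1-\delta^{2/3})\,n\,|\nabla\zeta_\Sigma|+C(y+\delta).$$
For $Y\le Y_2$, the factor $1-\delta^{2/3}$ absorbs the errors. For $Y>Y_2$, they are absorbed because $|\nabla\zeta_\Sigma|=\sigma'<1$ and $r_2$ is small. Thus $|\nabla h_2^S|\le n_2[u^S]$ almost everywhere in $\mathcal D$.

*The truncation.* Since $|u_i^S|\le c_0r_2$, we have $n_i[u^S]\ge c_0$ in $\mathcal D$ for small $r_2$. So $|\nabla u_i^S|\le n_i[u^S]$ almost everywhere on $\{|h_i^S|\ge\tau_i\}$. Where $|h_1^S|<\tau_1$, we have $|z|<r_1$ and $0\le h_2^S\le C(r_1+\delta)<\tau_2$, because $r_1\ll r_2$. There $u^S=h^S$, and (12) applies.

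Therefore $u^S$ satisfies the subsolution inequalities up to an error $C\delta^{5/3}$, which occurs only in $\mathcal D$. In $\mathcal D$ we have $N_i\ge c_0$, and in general $n_i[tu^S]=t\,n_i[u^S]+(1-t)N_i$. So $tu^S$ is a subsolution for $t=1-C'\delta^{5/3}$, with $C'$ independent of $S$. By Lemma 1,
$$g:=t\,u|_\Gamma$$
is $k$-compatible.

**Step 5: distance from solvable data.** Fix $\ell>0$, depending on $r_1$ but not on $A$ or $\delta$, such that $u=h$ and $[G]_1=G$ in the strip $[-2\ell,2\ell]\times[0,Y_1\delta]$. Constants may now depend on $\ell$.

Suppose that a subsolution $v$ satisfies $\|v-u\|\le\delta^{3/2}$. By the uniform Lipschitz bound, $v_1=G+O(\delta)$ and $v_2=O(\delta)$ in the strip. Hence $|\nabla v_2|\le n+C\delta$ there.

Let $z$ be a point of the strip with $|x|\le\ell$. The segment from $Z=z/\delta$ to a nearest pole crosses $\{Y=0\}$ at a point $Z'$, and $D(Z)=D(Z')+|Z-Z'|$. Integrating from $\delta Z'$ to $z$ gives
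$$v_2(z)\le\delta n(x)D(Z)+\delta^{3/2}+C\delta^2\le h_2(z)+2\delta^{3/2}.\tag{13}$$

Now follow the graph
$$y(x)=\delta\,Y_*(\sigma(x))\,\min\Big\{1,\frac{\ell-|x|}{\sqrt\delta}\Big\},\qquad|x|\le\ell,$$
whose endpoints lie on the boundary. Let $I=\{\ell-\sqrt\delta\le|x|\le\ell\}$. Outside $I$ we have $P=0$ and $|y'|\le C\delta$. On $I$ we have $P\le C$ and $|y'|\le C\sqrt\delta$. Put $W(x)=(v_1-h_1)(x,y(x))$. Along the graph, (13) and (10) give, for almost every $x$,
$$\frac{dv_1}{dx}\le n_1[v]\sqrt{1+y'^2}\le n_1[h]-b_1W+C\delta^{3/2}+C\delta\,\mathbf 1_I,$$
$$\frac{dh_1}{dx}\ge\partial_xh_1-C\delta|y'|\ge n_1[h]+(A-C)\delta^{3/2}-C\delta\,\mathbf 1_I.$$
Therefore
$$W'+b_1W\le(C-A)\delta^{3/2}+C\delta\,\mathbf 1_I.$$
Multiply by the integrating factor and integrate over $[-\ell,\ell]$. Since $|W(\pm\ell)|\le\delta^{3/2}$ and $|I|=2\sqrt\delta$, we obtain $A\le C$, with $C$ independent of $A$. This is false for large $A$.

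Consequently, every subsolution $v$ satisfies
$$\|v-g\|\ge\delta^{3/2}-C\delta^{5/3}\ge\tfrac12\theta^{12/5}k^{-6/5}.\qquad∎$$

## V. Examples

Conditions (A) and (B) hold in each example below, so $ck^{-6/5}\le E_k\le Ck^{-6/5}$ for all $k\ge2$.

**Example 1 (the road scenario).** Take the coefficients of [1, Section V]:
$$\Omega=(0,2)\times(0,1),\quad f_1=1,\quad f_2=0.2,\quad F_1=2,\quad F_2=4,$$
$$\phi_1=7e^{-5(x-1)^2-5y^2},\qquad\phi_2=3.$$
The Aubry set is empty. We prescribe data on $\partial\Omega$, as in the comparison principle of [1], rather than at the point target of its simulation. For $\alpha=1/7$ we have $\hat N_1=2-\phi_1/7\ge1$ and $\hat N_2=155/7$. At $p=(1,1)$ we have $\kappa=0$ and $\partial_\nu\phi_1=10\phi_1$, so
$$0<-\partial_\nu\hat N_1=\tfrac{10}7\phi_1<\tfrac{155}7\phi_1=b_1\hat N_2.$$

**Example 2 (constant coefficients).** Let $\Omega$ be any disc, and let the coefficients be constant with $F_1+F_2>0$. Again $\mathcal A=\emptyset$. With $\alpha=(N_1-t)/b_1$ we have $\hat N_1=t$, and (B) reads
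$$0<\kappa t<b_1N_2+b_2(N_1-t).$$
This holds for small $t>0$. Thus arbitrarily small positive switching rates already rule out every criterion on boundedly many points.

**Example 3 (a nonempty Aubry set).** Consider the planar version of [1, Example 1], with $\Omega=(-1,1)^2$, $f_i=\phi_i=1$ and $F_i(z)=2|z|$. Here $\mathcal A=\{0\}$. With $\alpha=0$ and $p=(1,\frac12)$, condition (B) becomes $0<2/|p|<2|p|$, which is true.

## VI. Conclusions and future work

Under (B), the existence question of [1] has no answer of the classical kind: for every $k$, some data pass all $k$-point tests and are not solvable. Under (A), these tests still locate the solvable data to within $Ck^{-6/5}$. When both conditions hold, this order is exact.

We have not determined the order of $E_k$ when either condition fails. This leaves open, for example, Aubry sets that meet the boundary and constant coefficients on a rectangle. Lemma 2 and the construction of Section IV are planar, and the sharp exponent in higher dimensions also remains open.
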